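# The Value of Adaptivity in Learning from Biased and Costly Data Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner buys data from $M$ sources, each with its own price and its own known mixture of $K$ groups, in order to learn a predictor for a target population. Harding, Singh and Kandasamy (2026) study this problem when all purchases are fixed in advance. We determine, up to logarithmic factors, the largest possible cost of that restriction.

Consider binary classification, or regression under the absolute loss, over any class of dimension $V$, and any budget above an explicit threshold. We show that a fixed plan with $\widetilde O(\min\{M,\sqrt K,V\})$ times the budget matches the worst-case excess risk of every sequential policy. This factor is tight, and a two-round policy attains it. For binary classes that are invariant under relabeling the groups, the factor is only polylogarithmic, whatever the sources, costs and target. The main tool is a lower bound technique for sequential policies that applies to arbitrary hypothesis classes.

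## 1 Introduction

When data must be bought from sources that differ in price and composition, the planner chooses both what to buy and how to learn from it. Harding et al. (2026) give a minimax theory for this joint choice. They identify the optimal plan for estimating means and bound the excess risk for prediction.

**Fixed and sequential plans.** Their benchmark is the best plan that commits to its purchases before seeing any data. In practice, data can often be bought in stages. It is not obvious that this helps in the worst case, since the compositions and the target are known and the labels may be maximally noisy in every group. The following example shows that it can help a great deal.

**Example 1.** A population is divided into $k$ age bands and $k$ regions, giving $K=k^2$ groups of equal size. An agency will introduce a treatment in one region, for the age bands that benefit from it there. At equal prices, it can sample from a clinic in any region or from a national panel for any age band.

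A fixed plan must learn every region in detail, because any of them could be the best. Excess risk $\varepsilon$ then costs order $1/\varepsilon^2$. A sequential planner can use randomly chosen panels to estimate how much could be gained in each region, without learning which bands benefit. It then studies only the best region. This costs $\widetilde O(1/(k\varepsilon^2))$.

The example leaves open whether other classes permit larger savings, and whether the classes common in practice permit any. We therefore ask:

*How much of the budget can sequential data collection save, and when is a fixed plan nearly optimal among all procedures?*

### 1.1 Model

**Environment.** We use the prediction model of Harding et al. (2026). A draw from source $m\in[M]$ costs $c_m>0$ and returns $(Z,X,Y)$. The group $Z\in[K]$ has a known law $q_{S,m}$, and each group appears in some source. Given $Z=z$, the pair $(X,Y)\in\mathcal X\times\mathcal Y$ has an arbitrary unknown law $P_z$, common to all sources and the target. The target has known group proportions $q_T$.

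We take $\{\pm1\}\subset\mathcal Y\subset[-1,1]$, the loss $|y-y'|/2$, and a class $\mathcal H$ of functions $[K]\times\mathcal X\to[-1,1]$. This includes binary classification under the 0–1 loss. Let $V\ge1$ be the pseudo-dimension of $\mathcal H$, assumed finite. If the restriction to each group has dimension at most $d$, then $V\le Kd$. We make the usual measurability assumptions.

**Policies.** A *sequential policy* chooses each source using all earlier observations, spends at most $B$, and outputs some $\hat h\in\mathcal H$. A *fixed plan* specifies the number of draws from each source in advance. Both may use randomized learners. We write $\mathcal R_{\rm seq}(B)\le\mathcal R_{\rm fix}(B)$ for the corresponding minimax expected excess risks on the target.

**Conventions.** The letter $C$ denotes absolute constants. Put
$$
L=\log(C_0KV),\qquad B_0=\sum_m c_m+e^{7L}\min\Big\{c^\top t:\ t\ge0,\ \sum_m t_mq_{S,m}(z)\ge1\ \ \forall z\Big\}.
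$$
Here $C_0$ is a sufficiently large absolute constant, so $L$ may be assumed large. Up to rounding, $B_0$ is the cost of observing every group $\mathrm{poly}(KV)$ times in expectation.

### 1.2 Summary of our contributions and techniques

**Lower bound (§2).** Our main result limits what any sequential policy can achieve.

**Theorem 1 (Informal).** *For every class, target, collection of sources and budget $B\ge B_0$, sequential collection saves a factor of at most $\widetilde O(\min\{M,\sqrt K,V\})$.*

*Proof outline.* A hard instance tailored to one allocation is not enough, since a sequential policy can locate the signal and move its budget there. We conceal the signal with decoys that have the same low-order moments but half as many informative feature points. Unless the policy saves more than about $\sqrt K$, this argument gives nothing. If it does save more, a birthday argument shows that the decoys must be almost as valuable as the signal. Repeating the halving then leads to a contradiction.

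**Method (§3).** The bound is attained in Example 1.

**Theorem 2 (Informal).** *There is a classification problem with $M=2k$, $K=k^2$ and $V=k$ in which two rounds of collection save a factor $\Omega(k/\log^3k)$.*

The largest possible saving is therefore $\min\{M,\sqrt K,V\}$, up to powers of $L$.

**Exchangeable classes (§4).** Call a class *exchangeable* if it is closed under permutations of the group labels. Examples include one classifier shared by all groups, a separate classifier from a common base class for each group, and a shared representation with group-specific heads.

**Theorem 3 (Informal).** *For every exchangeable binary class, a fixed plan is optimal among all sequential policies up to a polylogarithmic factor in the budget.*

No symmetry is required of the sources, costs or target. We also show that the dependence of the logarithms on $V$ cannot be removed from Theorems 1 and 3.

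### 1.3 Related Work

**Data collection.** The lower bounds of Harding et al. (2026) concern fixed plans. Hanneke and Kpotufe (2019) sample a source and a target adaptively when their relatedness is unknown. Haghtalab et al. (2025) study the number of rounds needed in multi-distribution learning, where the objective is the largest loss over several distributions. In our setting the compositions are known and there is a single target.

**Adaptivity gaps.** The closest work is that of Maiti et al. (2026) on linear bandits. They characterize fixed designs by a Gaussian width, a design criterion also used by Katz-Samuels et al. (2020). They prove logarithmic gaps for several specific action sets and a polynomial gap for a union of Euclidean balls. Our policy in §3 follows their principle of valuing each region before optimizing within one, with a different estimator. Theorems 1 and 3 instead bound the gap over entire families of classes, with unknown feature distributions. Related questions for linear approximation problems are studied by Heinrich (2024) and Krieg et al. (2024).

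**Techniques.** Moment-matching priors come from the estimation of nonsmooth functionals (Lepski et al., 1999; Cai and Low, 2011). A recent preprint (arXiv:2612.11476) applies them to value estimation from adaptive linear measurements. We also use multilevel Monte Carlo (Heinrich, 2001; Giles, 2008), a selection-bias bound in the style of Russo and Zou (2016), and the device of hiding one arm among copies (Mannor and Tsitsiklis, 2004).

## 2 Lower Bounds

**Theorem 1.** *For all sources, costs, targets and classes as in §1.1, and all $B\ge B_0$,*
$$
\mathcal R_{\rm seq}(B)\ \ge\ \mathcal R_{\rm fix}(\Gamma B),\qquad \Gamma=\min\{M,\ C\sqrt K\,L^{22},\ CVL^3\}.
$$

*Proof sketch of Theorem 1.* We describe the $\sqrt K$ bound; the full proof is in App. A–C. The risk of a fixed plan is at most a Gaussian width, so it suffices to bound that width by the risk of a given sequential policy.

We choose a plan that observes each group about $\sqrt K$ times as often as the policy does on average. Since the hard priors depend on the plan, this requires a fixed point. The policy can then match the plan's precision only on a random set of at most about $\sqrt K$ groups, which we say it *opens*.

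Let $v(r)$ be the best achievable gain when each group carries random signs on $r$ feature points. An accurate policy must obtain almost all of $v(r)$ from the groups it opens. Now keep the signs on such a set, place decoys elsewhere, and run the policy again. Two independent opened sets rarely meet, so the policy misses the signs and obtains at most the value of the decoys, about $v(r/2)$. Thus $v(r)-v(r/2)$ is small. Summing over logarithmically many scales bounds the width. ∎

## 3 Method

We now formalize Example 1. The groups are the cells $(i,j)\in[k]^2$, the target is uniform, $\mathcal X$ is a single point, and labels are binary. Each row and each column is a source, uniform on its cells and of unit cost. The class consists of all classifiers whose positive cells lie in one column. Its VC dimension is $k$.

**Theorem 2.** *Let $k\ge2$ be a power of two. For every $B\ge k^2(2+\log_2k)$,*
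$$
\mathcal R_{\rm fix}(B)\ge\frac1{16\sqrt B},\qquad \mathcal R_{\rm seq}(B)\le C\sqrt{\frac{\log^3k}{kB}}.
$$
*The first bound also holds for randomly chosen fixed plans. The second is achieved in two rounds.*

Let $\theta_{ij}=\mathbb E[Y\mid Z=(i,j)]$ and $u_j=k^{-1}\sum_i(\theta_{ij})_+$. The classifier that is positive on $S\times\{j\}$ has excess risk
$$
k^{-1}\max_{j'}u_{j'}-k^{-2}\sum_{i\in S}\theta_{ij}. \tag{1}
$$

### 3.1 Estimator design

Put $\lambda=\log_2k$, $n_0=\lfloor B/(k^2(\lambda+2))\rfloor$, $n_l=2^ln_0$ and $n=n_\lambda$. Given $kn_l$ draws from row $i$, define
$$
\hat\theta^{\,l}_{ij}=n_l^{-1}\sum Y\,\mathbf 1\{Z=(i,j)\}.
$$
This estimator is unbiased and has variance at most $1/n_l$. By Bernstein's inequality, its error has subexponential norm at most $C/\sqrt{n_l}$.

At level $0$, take $kn_0$ draws from every row. At level $l\in[\lambda]$, select $k/2^l$ rows independently and uniformly, and take $kn_l$ fresh draws for each selection. Compute $\hat\theta^{\,l}$ from all of these draws and $\hat\theta^{\,l-1}$ from their first half. Set
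$$
\hat u_j=\frac1k\sum_i(\hat\theta^{\,0}_{ij})_++\sum_{l=1}^\lambda\frac{2^l}{k}\sum_{i\text{ selected at level }l}\Big[(\hat\theta^{\,l}_{ij})_+-(\hat\theta^{\,l-1}_{ij})_+\Big].
$$

Each level costs $kn$. The expectations telescope, so $|\mathbb E\hat u_j-u_j|\le n^{-1/2}$. For fixed $j$ the summands are independent. After centering, those at level $l$ have subexponential norm at most $C2^l/(k\sqrt{n_l})$, and the squares of these norms sum to at most $C/n$ per level. Bernstein's inequality and a union bound give
$$
\mathbb E\max_j|\hat u_j-u_j|\le C(\log k)/\sqrt n. \tag{2}
$$

### 3.2 Sampling plan design

*Proof of Theorem 2.* The first round computes $\hat u$ and selects a maximizer $\hat\jmath$. The second takes $kn$ draws from column $\hat\jmath$ and labels each of its cells by the sign of its estimate. The total cost is $(\lambda+2)kn\le B$. A wrong sign in cell $(i,\hat\jmath)$ costs $k^{-2}|\theta_{i\hat\jmath}|$, which is at most $k^{-2}$ times the estimation error. By (1) and (2), the risk is at most $C(\log k)/(k\sqrt n)$, as required.

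Under a fixed plan, some column receives at most $B/k$ observations in expectation. Give its cells independent random means $\pm\beta$, where $\beta=k/(4\sqrt B)$, and give all other cells mean zero. Reversing one sign produces a KL divergence of at most $3\beta^2$ times that cell's expected count. By Pinsker's and Jensen's inequalities, the average total variation distance is below $1/2$. At least $k/4$ signs are therefore wrong in expectation, and each costs $\beta/k^2$. ∎

## 4 Exchangeable classes

**Theorem 3.** *Let $\mathcal H$ be $\{\pm1\}$-valued, and suppose that $(z,x)\mapsto h(\pi(z),x)$ belongs to $\mathcal H$ for every $h\in\mathcal H$ and every permutation $\pi$ of $[K]$. Then, for all sources, costs and targets, and all $B\ge B_0$,*
$$
\mathcal R_{\rm seq}(B)\ge\mathcal R_{\rm fix}(CL^{31}B).
$$

*Proof sketch of Theorem 3.* We first restrict to groups of comparable weight and cost. Exchangeability then lets us hide each informative group among many decoy copies. The policy finds only a small fraction of the informative groups, so halving their number barely changes the attainable gain. This replaces the birthday argument. The full proof is in App. D. ∎

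Neither Theorem 1 nor Theorem 3 holds with $\log K$ in place of $L$.

**Proposition 4.** *For every $K\ge2$ and all sufficiently large $V$, there are an exchangeable classification problem of dimension $V$ and a budget $B\ge B_0$ for which $\mathcal R_{\rm fix}(\Gamma B)\le\mathcal R_{\rm seq}(B)$ with $\Gamma\ge1$ implies $\Gamma\ge K/C$.*

*Proof.* Take a uniform target, one unit-cost source per group, and $\mathcal X=[V]$. Let $\mathcal H$ consist of the classifiers whose positive points lie in one group. Take $\log V\ge K^2$ and $B=V^{20}$, with $V$ large enough that $B\ge B_0$. The lower bound argument of §3.2, applied to the least sampled group, gives $\mathcal R_{\rm fix}(\Gamma B)\ge C^{-1}\sqrt{V/(K\Gamma B)}$.

The best gain available in group $z$ is $u_z/K$, where
$$
u_z=\tfrac14\|P_z-P_z'\|_1+\tfrac12\mathbb E_{P_z}Y
$$
and $P'_z$ is the law of $(X,-Y)$. Jiao et al. (2018, §III) estimate the $L_1$ distance between two unknown laws on $S$ symbols, from $n$ samples of each, with mean squared error $O(S/(n\log n))$ when $n\ge S$ and $\log n=O(\log S)$.

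Spending $B/(2K)$ per group therefore gives $\mathbb E\max_z|\hat u_z-u_z|\le C\sqrt{VK^2/(B\log V)}\le C\sqrt{V/B}$. Spend the remainder on the best estimated group and use empirical signs. The risk is at most $CK^{-1}\sqrt{V/B}$. ∎

## 5 Conclusion

Committing to a sampling plan costs at most a factor $\min\{M,\sqrt K,V\}$ in budget, up to logarithms, and can cost that much. For exchangeable binary classes it costs only logarithms. We have not optimized the powers of $L$. Budgets below $B_0$, improper learners and strongly convex losses are not covered by Theorems 1 and 3.

## A Widths and Fixed Plans

We use symmetrization, the contraction principle, Dudley's entropy bound and the Sudakov–Fernique inequality (Ledoux and Talagrand, 1991), together with two further facts.

* A $[-1,1]$-valued class of pseudo-dimension $V$ has $L_2$ covering numbers at most $(C/u)^{CV}$ at radius $u\le1$, under every probability measure (Haussler, 1995).
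* Let $F=\sup_g\sum_j\phi_j(g)$, where the random functions $\phi_j$ are independent and $|\phi_j(g)|\le l_j(g)$ for deterministic $l_j$. Then, for $u>0$ (Wainwright, 2019, Theorem 3.26),
$$
\mathbb P(F\ge\mathbb EF+u)\le e^{-u^2/\Sigma^2},\qquad \Sigma^2=16\sup_g\sum_jl_j(g)^2. \tag{3}
$$

Throughout the appendices, fix a sequential policy with budget $B\ge B_0$ and worst-case risk $\varepsilon$. Let $N_z$ be the number of observations it receives from group $z$, and let $N=(N_z)_z$. The symbols $\sigma_i$ and $\sigma_{zi}$ denote independent uniform signs.

**Normalization.** Put $\Delta_z=\sup_{h,h',x}|h(z,x)-h'(z,x)|$. Groups with $q_T(z)\Delta_z=0$ do not affect the excess risk. We give them a fixed law with finite support in lower bounds, ignore their data in upper bounds, and omit them from the notation.

Fix $h_0\in\mathcal H$, and let $\mathcal G$ consist of the functions $g_h(z,x)=(h-h_0)(z,x)/\Delta_z$. Then $0\in\mathcal G$, $|g|\le1$, and the pseudo-dimension is at most $V$. All our hard instances have labels $\pm1$, in which case the target loss is
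$$
\text{const}-\tfrac12\sum_zq_T(z)\Delta_z\,\mathbb E_{P_z}[Yg_h(z,X)]. \tag{4}
$$

**Allocations.** The expected counts available at unit cost form the compact convex set
$$
\mathcal N=\Big\{\nu\ge0:\ \nu\le\sum_mt_mq_{S,m}\text{ for some }t\ge0\text{ with }c^\top t\le1\Big\}.
$$
Under every instance, $\mathbb EN\in B\mathcal N$. Also $e^{7L}\mathbf 1\in B\mathcal N$. Write $w_z(\nu)=q_T(z)\Delta_z/\sqrt{\nu_z}$.

**Widths.** For finitely supported laws $\mu=(\mu_z)$ on $\mathcal X$, points $x=(x_z)$, and independent standard Gaussians $\zeta_{zy}$, define
$$
G_\mu(w)=\mathbb E\sup_g\sum_{z,y}w_z\sqrt{\mu_z(y)}\,\zeta_{zy}\,g(z,y),\qquad D_x(w)=\sup_{g,g'}\Big(\sum_zw_z^2(g-g')^2(z,x_z)\Big)^{1/2}.
$$
Let $G=\sup_\mu G_\mu$ and $D=\sup_xD_x$. All of these are seminorms invariant under coordinate sign changes, hence nondecreasing in each $|w_z|$. For $w\ge0$,
$$
\max_zw_z\le\min\{D(w),CG(w)\},\qquad G(w)\le C\min\{\sqrt V\|w\|_2,\ \sqrt{VL}\,D(w)\}. \tag{5}
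$$
The first inequality follows by considering one group and one point. For the second, the Gaussian process has diameter at most $D(w)$ and covering numbers at most $(C\|w\|_2/u)^{CV}$. Apply Dudley's bound and $\|w\|_2\le\sqrt KD(w)$.

Put $\rho_G=\min_{\nu\in\mathcal N}G(w(\nu))$, and define $\rho_D$ likewise. By (5), both minima are attained at positive vectors.

**Lemma 5.** *If the finite random array $(a_{zi},X_{zi})$ is independent of the signs, then*
$$
\mathbb E\sup_g\sum_{z,i}w_z\sigma_{zi}a_{zi}\,g(z,X_{zi})\le2G(w)\,\mathbb E\max_z\Big(\sum_ia_{zi}^2\Big)^{1/2}.
$$

*Proof.* Condition on the array and replace the signs by Gaussians, at the cost of a factor $\sqrt{\pi/2}$. The result is $G_\mu(w')$, where $w'_z=w_z(\sum_ia_{zi}^2)^{1/2}$ and $\mu_z\propto\sum_ia_{zi}^2\delta_{X_{zi}}$. Now use monotonicity. ∎

**Lemma 6.** *For $B'\ge B_0$, we have $\mathcal R_{\rm fix}(2B')\le C\rho_G/\sqrt{B'}$.*

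*Proof.* Spend $B'$ on the allocation attaining $\rho_G$. Add $e^{7L}$ expected observations per group and round up. The total cost is at most $B'+B_0$. Let $\nu$ be the resulting expected counts and $n_z$ the realized counts.

Minimize the empirical loss with weights $q_T(z)/\nu_z$, which is unbiased for the target loss. The loss relative to $h_0$ is a $\Delta_z$-Lipschitz function of $g_h$. Symmetrization, contraction and Lemma 5 bound the excess risk by $CG(w(\nu))\,\mathbb E\max_z\sqrt{n_z/\nu_z}$. The expectation is at most $C$ by Chernoff's bound, and $G(w(\nu))\le\rho_G/\sqrt{B'}$. ∎

It therefore suffices to bound $\rho_G^2/(B\varepsilon^2)$. A sequential policy can learn the feature distributions, so we first find one choice of them that is hard for all allocations.

**Lemma 7.** *Let $\nu^*$ attain $\rho_G$, and put $w^*=w(\nu^*)$.*

1. *There is a probability vector $b$ such that $G(w^*\mathbf 1_U)\ge b(U)\rho_G$ for every set of groups $U$, and $\sum_zb_z\nu_z/\nu^*_z\le1$ for every $\nu\in\mathcal N$.*
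2. *There is a single $\mu$ such that $G_\mu(w(\nu))\ge\rho_G/(CL)$ for every positive $\nu\in\mathcal N$.*

*The same statements hold for $D$, $D_x$ and $\rho_D$.*

*Proof.* On the nonnegative orthant, $G(w)=\max_\alpha\langle\alpha,w\rangle$ over a compact convex set of nonnegative vectors. Thus $G(w(\nu))$ is a maximum of smooth convex functions of $\nu$. First-order optimality gives a maximizer $\alpha$ at $w^*$ with $\sum_z\alpha_zw^*_z(\nu_z/\nu_z^*-1)\le0$ on $\mathcal N$. Taking $b_z=\alpha_zw_z^*/\rho_G$ proves part 1.

For part 2, discard the groups with $b_z<1/(4K)$, which leaves mass at least $3/4$. Put $l=\lceil\log_2(8K)\rceil$. Call a nonempty set $U$ *solid for $\mu$* if
$$
G_\mu(w^*\mathbf 1_{U'})\ge\rho_G/(8l)\quad\text{whenever }U'\subset U\text{ and }b(U')\ge b(U)/2.
$$

Every set $U$ of remaining groups with $b(U)\ge1/4$ contains a solid set. To see this, choose $\mu$ with $G_\mu(w^*\mathbf 1_U)>\rho_G/8$. While the current set is not solid, remove a violating subset. Each removal at least halves the mass, so if no solid set appears, $U$ is exhausted within $l$ removals. This contradicts the triangle inequality.

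Extract disjoint solid sets until their total mass is at least $1/2$. Since $G_\mu(w^*\mathbf 1_U)$ depends only on $(\mu_z)_{z\in U}$, a single $\mu$ makes all of them solid. For $\nu\in\mathcal N$, part 1 gives $b\{z:\nu_z>4\nu^*_z\}\le1/4$. Some solid set therefore has at least half its mass on groups with $w_z(\nu)\ge w_z^*/2$, and so $G_\mu(w(\nu))\ge\rho_G/(16l)$. The proof for $D$ is identical. ∎

**Lemma 8.** $\rho_D\le CL\varepsilon\sqrt B$.

*Proof.* Take $x$ from Lemma 7 and set $X=x_z$ in group $z$. Let $\mathbb P_0$ be the law of the transcript when all labels are fair coins. Put $\nu=\mathbb E_0N+\mathbf 1\in2B\mathcal N$. There are $g,g'$ for which $y_z=w_z(\nu)(g-g')(z,x_z)$ satisfies $\|y\|_2\ge\rho_D/(CL\sqrt B)$.

Let $\mathbb P_\pm$ correspond to label means $\pm y_z/(4\|y\|_2\sqrt{\nu_z})$. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_\pm)\le1/16$, so $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le1/2$. By (4), the two excess risks of any hypothesis sum to at least $\|y\|_2/8$. Hence $2\varepsilon\ge\|y\|_2/16$. ∎

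For independent $X_{zi}\sim\mu_z$, define
$$
v(r)=\mathbb E\sup_g\sum_z\frac{w_z}{\sqrt r}\sum_{i=1}^r\sigma_{zi}\,g(z,X_{zi}).
$$
Let $r_0\in[e^{6L},2e^{6L})$ and $r_1\in[L^{15},2L^{15})$ be powers of two. A *scale* is a power of two in $[r_1,r_0]$. There are at most $9L$ scales.

**Lemma 9.** *For all $\mu$ and $w\ge0$, we have $G_\mu(w)\le C\sqrt L\,v(r_0)+Ce^{-L/5}G(w)$.*

*Proof.* Write $r=r_0$. For each $z$, partition $\mathcal G$ into at most $(Cr)^{CV}$ cells of $L_2(\mu_z)$-diameter $r^{-1/4}$. Let $\mathcal G_0$ contain one member of each cell of the common refinement, so that $\log|\mathcal G_0|\le CKV\log r$. By Dudley's bound in each group, restricting the supremum in $G_\mu(w)$ to $\mathcal G_0$ loses at most $C\|w\|_1r^{-1/4}\sqrt{V\log r}$.

Let $\hat\mu_z$ be the empirical law of $(X_{zi})_i$, and put
$$
\Xi=\sum_zw_z^2\sup_{g,g'}\big|(\mu_z-\hat\mu_z)(g-g')^2\big|.
$$
Symmetrization, contraction and Dudley's bound give $\mathbb E\Xi\le C\|w\|_2^2\sqrt{V/r}$.

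Add an independent $N(0,\Xi/2)$ variable to the $\hat\mu$-process at each element of $\mathcal G_0$. Its increments then dominate those of the $\mu$-process. By Sudakov–Fernique, passing from $\mu$ to $\hat\mu$ loses at most $\sqrt{\Xi\log|\mathcal G_0|}$.

By (5), the two expected losses total at most $CKVr^{-1/5}G(w)\le Ce^{-L/5}G(w)$. Finally, conditioning on the magnitudes of the $Kr$ Gaussians and applying contraction gives $\mathbb EG_{\hat\mu}(w)\le C\sqrt L\,v(r)$. ∎

## B A Framework for Sequential Lower Bounds

Set
$$
\delta=L^{-3},\qquad A=2L^4,\qquad\gamma=\delta/A,\qquad\eta=e^{-9L},\qquad p=\lceil L\rceil.
$$

**Lemma 10.** *Suppose finitely many variables $F_a$, with means $m(a)$, satisfy the tail bound (3) with a common $\Sigma$. Then every random index $\hat a$, with Shannon entropy $H(\hat a)$, satisfies*
$$
\mathbb E\big(F_{\hat a}-m(\hat a)\big)_+\le\Sigma\sqrt{1+H(\hat a)}.
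$$

*Proof.* Let $\pi$ be the law of $\hat a$. By a union bound, $\max_a\{(F_a-m(a))_+^2/\Sigma^2+\log\pi(a)\}$ exceeds $u>0$ with probability at most $e^{-u}$. Its mean is therefore at most $1$. Evaluate at $\hat a$ and apply Jensen's inequality. ∎

**Lemma 11.** *There are random variables $a_0,a_1\in[0,A]$ and $\beta\sim\mathrm{Bernoulli}(1/2)$ such that*
$$
\mathbb Ea_0^{2j}=\mathbb Ea_1^{2j}\ \ (j\le p),\qquad\mathbb E(a_1-1)^2\le C\delta^2,\qquad\mathbb E(a_0-\sqrt2\beta)^2\le C\delta^2.
$$

*Proof.* Put $y_j=2+j^2/\delta^2$ for $0\le j\le p$. Lagrange interpolation gives $P(1)=\sum_j\lambda_jP(y_j)$ for every polynomial $P$ of degree at most $p$, where
$$
\lambda_j=\prod_{0\le i\le p,\ i\ne j}\frac{\delta^2+i^2}{i^2-j^2}.
$$
Thus $\lambda_0=1+O(\delta^2)$. For $j\ge1$,
$$
|\lambda_j|\le\frac{C\delta^2}{j^2}\prod_{1\le i\le p,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{C\delta^2}{j^2}\cdot\frac{2(p!)^2}{(p-j)!\,(p+j)!}\le\frac{2C\delta^2}{j^2}.
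$$

Consider the signed measure with mass $1$ at $1$ and mass $-\lambda_j/y_j$ at $y_j$. It annihilates $y,\dots,y^{p+1}$. Its positive part has mass $1+O(\delta^2)$, and its negative part has mass $1/2+O(\delta^2)$. Divide both parts by the former mass, and complete the negative part to a probability measure with an atom at zero. Take these as the laws of $a_1^2$ and $a_0^2$.

The atoms $y_1,\dots,y_p$ contribute $O(\delta^2)$ to either mean. Apart from them, $a_1=1$, while $a_0$ takes each of the values $0$ and $\sqrt2$ with probability $1/2+O(\delta^2)$. This gives the required coupling with $\beta$. ∎

**The priors.** Fix $\mu$, a scale $r$, and a vector $\nu\ge e^{7L}\mathbf 1$. Write $w=w(\nu)$, $W=G(w)$ and $\kappa_z=\gamma\sqrt{r/\nu_z}$.

For a set of groups $Q$, the prior $\Pi_Q$ independently draws points $X_{zi}\sim\mu_z$ and coefficients $\xi_{zi}=\sigma_{zi}a_{zi}$, for $i\in[r]$. Here $a_{zi}$ is a copy of $a_1$ if $z\in Q$, and of $a_0$ otherwise. We call the groups in $Q$ *live* and the others *decoys*. The law $P_z$ picks a uniform index $i$ and returns $X_{zi}$ with a $\pm1$ label of mean $\kappa_z\xi_{zi}$.

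Define
$$
f_z(g)=\frac{w_z}{\sqrt r}\sum_i\xi_{zi}\,g(z,X_{zi}),\qquad\mathrm{val}(Q)=\mathbb E\sup_g\sum_zf_z(g).
$$
By (4), the output $\hat g=g_{\hat h}$ satisfies
$$
\mathrm{val}(Q)\le\mathbb E\sum_zf_z(\hat g)+4L^7\varepsilon. \tag{6}
$$
The $f_z$ are independent and centered. By Jensen's inequality, omitting some of them can only decrease an expected supremum. We use this repeatedly.

**Opening a group.** Generate in advance the groups returned by each source, the indices returned by each group, and an infinite tape of labels for each pair $(z,i)$. Each observation reads the next label on its tape. Put $t_z=\lceil6\nu_z/r\rceil$, so that $t_z\kappa_z^2A^2\le7\delta^2$.

The policy *opens* $z$ when it reads more than $t_z$ labels from one of that group's tapes. Let $J$ be the set of opened groups. Let $\bar\xi_{zi}$ be the conditional mean of $\xi_{zi}$ given the first $t_z$ labels on its tape, and define $\bar f_z$ using $\bar\xi$ in place of $\xi$.

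For a set $U$, let $\mathcal F_U$ comprise all the randomness, including the policy's, except the coefficients of groups $z\in U$ and their labels beyond position $t_z$. The run is determined by $\mathcal F_U$ up to the moment it first opens a group in $U$.

**Lemma 12.** *The following hold for all fixed $Q$ and $U$.*

1. $\Pi_Q(z\in J)\le\mathbb EN_z/\nu_z+\eta$.
2. $\mathrm{val}([K])\ge v(r)-C\delta W$, $\ \mathrm{val}(\emptyset)\le v(r/2)+C\delta W$, *and* $\mathrm{val}(Q)\le CW$.
3. $\mathbb E\sup_g\sum_{z\in U}\bar f_z(g)\le C\delta W$.
4. *Changing which groups of $U$ are live changes the law of $\mathcal F_U$ by at most $\eta$ in total variation.*
5. *If $z\in U$ and the bounded function $\hat g$ is computed from the run, then $f_z(\hat g)$ and $\bar f_z(\hat g)$ have the same expectation on the event $\{J\cap U=\emptyset\}$.*

*Proof.* (1) If $z$ is opened, then either $N_z>\nu_z$ or some index occurs more than $t_z$ times among the first $\lfloor\nu_z\rfloor$. Markov's and Chernoff's inequalities bound these probabilities by $\mathbb EN_z/\nu_z$ and $r2^{-t_z}\le\eta$.

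(2) For independent $b_{zi}$ with $|b_{zi}|\le2A$ and $\mathbb Eb_{zi}^2\le s^2$, Chernoff's bound gives
$$
\mathbb E\max_z\frac1r\sum_ib_{zi}^2\le C(s^2+A^2L/r)\le C(s^2+\delta^2). \tag{7}
$$
With Lemma 5, this gives $\mathrm{val}(Q)\le CW$. It also shows that replacing every $a_1$ by $1$, or every $a_0$ by $\sqrt2\beta$, changes the value by at most $C\delta W$. The first replacement yields $v(r)$.

After the second, alter as few $\beta_{zi}$ as possible to leave exactly $r/2$ ones in each group. The largest altered fraction has expectation at most $C\sqrt{L/r}\le C\delta^2$. By Lemma 5 this costs another $C\delta W$, and the resulting value is exactly $v(r/2)$.

(3) Let $T$ be the sum of the first $t_z$ labels on a tape with coefficient $\sigma a$. Given $a$ and these labels, $\sigma$ has mean $\tanh(T\operatorname{artanh}(\kappa_za))$, whose absolute value is at most $2\kappa_za|T|$. Also $\mathbb E[T^2\mid a]\le2t_z$. Hence
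$$
\mathbb E\bar\xi^2\le8t_z\kappa_z^2A^2\,\mathbb Ea^2\le C\delta^2.
$$
The $\bar\xi_{zi}$ are independent, symmetric and independent of the points. Apply (7) and Lemma 5.

(4) Relative to fair coins, the first $t_z$ labels on a tape have density $\sum_{I\subset[t_z]}\kappa_z^{|I|}\,\mathbb E\xi^{|I|}\prod_{j\in I}y_j$. Live and decoy coefficients have equal moments through order $2p+1$. By orthogonality, the squared $L_2$ distance between their densities is at most $\sum_{j\ge2p+2}(t_z\kappa_z^2A^2)^j\le(7\delta^2)^{2p}$. Summing over tapes bounds the total variation by $Kr(7\delta^2)^p\le\eta$.

(5) The event is determined by $\mathcal F_U$, and so is $\hat g$ on that event. Moreover $\mathbb E[\xi_{zi}\mid\mathcal F_U]=\bar\xi_{zi}$. ∎

## C Proof of Theorem 1

Buying $\lfloor B/c_m\rfloor$ draws from every source suffices to simulate the policy, which gives the factor $M$. By (5) and Lemma 8, $\rho_G^2\le CVL^3B\varepsilon^2$, so Lemma 6 gives the factor $CVL^3$. It remains to prove the $\sqrt K$ bound.

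**Step 1: choosing the allocation.** Put $\tau=\sqrt{\delta/K}$ and $B'=36LB/\tau$. Take $\mu$ from Lemma 7. Let $\nu^G$ and $\nu^D$ attain $\rho_G$ and $\rho_D$, and set
$$
\nu^\circ=B'\nu^G+B'\nu^D+e^{7L}\mathbf 1.
$$
Consider the map
$$
\nu\longmapsto\nu^\circ+\frac2\tau\sum_{\text{scales }r}\big(\mathbb E_{\Pi_{[K]}}N+\mathbb E_{\Pi_\emptyset}N\big),
$$
where the priors are built from $(\mu,r,\nu)$. It maps the compact convex set $\nu^\circ+B'\mathcal N$ into itself. It is continuous because there are finitely many possible transcripts, each with probability polynomial in $(\kappa_z)$. Let $\nu$ be a fixed point, given by Brouwer's theorem.

By Lemma 12(1), at every scale and under both priors,
$$
\mathbb P(z\in J)\le\tau\quad\text{for every }z. \tag{8}
$$
Put $\overline W=\rho_G/\sqrt{B'}$. Since $\nu\ge\nu^\circ$ and $\nu\in4B'\mathcal N$, Lemmas 7–9 give
$$
W\le\overline W,\qquad v(r_0)\ge\overline W/(CL^{3/2}),\qquad D(w)^2\le CL\tau\varepsilon^2. \tag{9}
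$$

Since $0\in\mathcal G$, every $g\in\mathcal G$ satisfies $\sum_zw_z^2\|g(z,\cdot)\|_\infty^2\le D(w)^2$. All suprema below therefore satisfy (3) with $\Sigma=4AD(w)$. By (8), $H(J)\le K\tau\log(e/\tau)\le K\tau L$. Hence
$$
\Sigma^2(1+H(J))\le CA^2\varepsilon^2(L\tau+L^2\delta)\le CA^2\varepsilon^2. \tag{10}
$$

**Step 2: the opened groups carry almost all the value.** Fix a scale. For a deterministic set $U$ of live groups, let $u(U)=\mathbb E\sup_g\sum_{z\in U}f_z(g)$, so that $0\le u(U)\le CW$. Under $\Pi_{[K]}$, define
$$
F_U=\sup_g\Big\{\sum_{z\in U}f_z(g)+\sum_{z\notin U}\bar f_z(g)\Big\}.
$$
Applying Lemma 12(5) to each singleton gives $\mathbb E\sum_zf_z(\hat g)\le\mathbb EF_J$. Lemma 12(3) gives $\mathbb EF_U\le u(U)+C\delta W$ for fixed $U$. Combining these with (6), (10) and Lemmas 10 and 12(2),
$$
v(r)\le\mathbb E_{\Pi_{[K]}}u(J)+C\delta W+CL^7\varepsilon. \tag{11}
$$

**Step 3: a second run misses those groups.** Fix $U$ and run the policy under $\Pi_U$. Let $E=\{J\cap U\ne\emptyset\}$. This event is determined by $\mathcal F_U$, so Lemma 12(4) and (8) give
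$$
\Pi_U(E)\le\Pi_\emptyset(E)+\eta\le\tau|U|+\eta.
$$
We split $\mathbb E\sum_zf_z(\hat g)$ into three parts.

* The groups outside $U$ contribute at most $\mathrm{val}(\emptyset)$.
* On $E^c$, the groups in $U$ contribute at most $C\delta W$. This follows from parts 5 and 3 of Lemma 12, since the supremum in part 3 is nonnegative.
* On $E$, the groups in $U$ contribute at most $\Pi_U(E)u(U)+\Sigma$, by Lemma 10 with a constant index.

Since $\mathrm{val}(U)\ge u(U)$, inequality (6) and Lemma 12(2) yield
$$
u(U)\le v(r/2)+C(\tau|U|+\delta)W+CL^7\varepsilon.
$$
Average this over the law of $J$ under $\Pi_{[K]}$. We have $\tau\,\mathbb E|J|\le K\tau^2=\delta$, so (11) gives
$$
v(r)\le v(r/2)+C\delta W+CL^7\varepsilon. \tag{12}
$$

**Step 4: summing over scales.** At scale $r_1$, Cauchy–Schwarz gives $u(U)\le CD(w)\sqrt{r_1|U|}$. By (8) and (9), $\mathbb Eu(J)\le C\varepsilon\sqrt{L\delta r_1}\le CL^7\varepsilon$. Use (11) at this scale and (12) at every larger one:
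$$
\frac{\overline W}{CL^{3/2}}\le v(r_0)\le\frac{C\overline W}{L^2}+CL^8\varepsilon.
$$
As $L$ is large, $\overline W\le CL^{19/2}\varepsilon$. Since $B'=36\sqrt KL^{5/2}B$, we obtain $\rho_G^2=B'\overline W^2\le C\sqrt KL^{22}B\varepsilon^2$. Lemma 6 completes the proof. ∎

## D Proof of Theorem 3

We may assume $|\mathcal H|\ge2$. Exchangeability then gives $\Delta_z=2$ for all $z$.

**Step 1: reduction to equal weights.** Take $\nu^*,w^*,b$ from Lemma 7. Put $B'=C_1L^8B$ for a large absolute constant $C_1$. Discard the groups with $b_z<1/(4K)$ or $B'\nu_z^*<e^{7L}$. By Lemma 7(1), their mass is at most $1/4+B/B'\le1/2$.

By (5) and Lemma 7(1), the remaining groups satisfy $\rho_G/(CK\sqrt V)\le w^*_z\le C\rho_G$. Sorting them into dyadic ranges gives a set $\mathcal Z$ with $b(\mathcal Z)\ge1/(CL^2)$ on which $b_z$ and $w_z^*$ each vary by a factor of at most two.

Let $n=|\mathcal Z|$ and $\omega=\min_{\mathcal Z}w^*_z/\sqrt{B'}$. For $z\in\mathcal Z$, choose $\nu_z\ge B'\nu^*_z$ so that $w_z(\nu)=\omega$. By Lemma 7(1), under every instance,
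$$
W:=G(\omega\mathbf 1_{\mathcal Z})\ge\frac{\rho_G}{CL^2\sqrt{B'}},\qquad\sum_{z\in\mathcal Z}\frac{\mathbb EN_z}{\nu_z}\le\frac{2nB}{b(\mathcal Z)B'}\le\delta^2n. \tag{13}
$$
Give every other group a constant feature and fair labels, and restrict attention to $\mathcal Z$.

**Step 2: hypotheses are nearly shared.** For $h\in\mathcal H$, let $\bar h$ be a most frequent function among the sections $h(z,\cdot)$, $z\in\mathcal Z$. Put
$$
S=\max_h|\{z\in\mathcal Z:h(z,\cdot)\ne\bar h\}|.
$$
Let $d_0$ be the VC dimension of $\{\bar h:h\in\mathcal H\}$. By exchangeability, $d_0\le V$. We claim that
$$
\omega S\le C\varepsilon,\qquad\text{and}\qquad\omega\sqrt{nd_0}\le C\varepsilon\ \text{ if }S\le n/4. \tag{14}
$$
For label means $\theta(z,x)/\sqrt{\nu_z}$, the target loss is a constant minus $\omega/4$ times the *score* $\sum_z\mathbb E[\theta(z,X)h(z,X)\mid Z=z]$.

For the first claim, suppose $S\ge1$ and take $h$ attaining $S$. There are $s\ge S/2$ disjoint blocks of a common size $m$, with $sm\ge n/2$, each containing two different sections of $h$. If $S\le n/2$, use $S$ blocks of size $\lfloor n/S\rfloor$, each with exactly one section different from $\bar h$. Otherwise, list equal sections consecutively and pair position $i$ with position $i+\lceil n/2\rceil$.

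Give all groups in a block a common feature at which $h$ takes both signs within that block. Independently for each block, set $\theta=0$ throughout with probability $1/2$. Otherwise, give one uniformly chosen group a uniform sign and set $\theta=0$ on the rest. Permuting $h$ within blocks matches all these signs, so the expected optimal score is $s/2$.

The KL divergence from the experiment with $z$'s block empty to either experiment with a sign at $z$ is at most $2\mathbb EN_z/\nu_z$. By Pinsker's inequality, Cauchy–Schwarz and (13), the policy's expected score is at most
$$
\frac1m\sum_{z\text{ in a block}}\sqrt{\mathbb EN_z/\nu_z}\le2\delta s.
$$
This proves the first claim.

For the second, suppose $d_0\ge1$. Make every group uniform on a set $x_1,\dots,x_{d_0}$ shattered by $\{\bar h\}$, and put $\theta(z,x_i)=\sigma_i\sqrt{d_0/n}$. Since $S\le n/4$, the optimal score is at least $\sqrt{nd_0}/2$. By (13), reversing one sign produces a KL divergence of at most $C\delta^2$. The policy's expected score is thus at most $C\delta\sqrt{nd_0}$, proving (14).

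**Step 3: concentration.** We now apply App. B on $\mathcal Z$, evaluating $f_z$ and $\bar f_z$ at $h$ instead of $g_h$. These maps are linear and centered, so this only doubles $v$, $\mathrm{val}$ and the policy's expected gain.

Put $e_h=h-\bar h$ if $S\le n/4$, and $e_h=h$ otherwise. Each $e_h$ is bounded by $2$ and is supported on at most $S'=\min\{n,4S\}$ groups. Consider any sum of the form $\sum_zf_z$ whose coefficients are independent, symmetric and bounded by $A$. It has two properties.

* **(a)** Replacing $h$ by $e_h$ changes its expected supremum, or its expectation at a random hypothesis, by at most $CA\varepsilon$. Indeed, when $S\le n/4$, contraction and Dudley's bound show that its expected oscillation over $\{\bar h\}$ is at most $CA\omega\sqrt{nd_0}$.
* **(b)** Its supremum over $\{e_h\}$ satisfies (3) with $\Sigma=CA\omega\sqrt S$.

Fix a scale. Let $\Phi(s)$ be the supremum of $\mathrm{val}(Q)$ over all $\mu$ and all $Q\subset\mathcal Z$ with $|Q|\le s$. For $|T|=S'$, put $F_T=\sup_h\sum_{z\in T}f_z(e_h)$. Then $\sup_h\sum_zf_z(e_h)\le\max_TF_T$, and (a) gives $\mathbb EF_T\le\Phi(S')+CA\varepsilon$. There are at most $e^{4SL}$ sets $T$. By (a), (b), (14) and Lemma 10,
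$$
\Phi(n)\le\Phi(S')+CL^5\varepsilon. \tag{15}
$$

**Step 4: halving the number of live groups.** We show that, for $1\le s\le S'$,
$$
\Phi(s)\le\Phi(\lfloor s/2\rfloor)+C\delta W+CL^7\varepsilon. \tag{16}
$$
Since $\Phi$ is nondecreasing, it suffices to bound $\mathrm{val}(Q)$ for a given $\mu$ and $|Q|=s$.

The map $\alpha\mapsto\mathbb E\sup_h\sum_z\alpha_zf_z(h)$ is convex, homogeneous and nondecreasing on the nonnegative orthant. By averaging, there is a set $R\subset\mathcal Z\setminus Q$ of size $\lfloor\delta(n-s)\rfloor$ whose omission leaves value at least $(1-\delta)\mathrm{val}(Q)$.

Form $s$ disjoint blocks in $Q\cup R$, each containing one member of $Q$ and having size $m=1+\lfloor|R|/s\rfloor$. Then $ms\ge\max\{s,|R|+1\}\ge\delta n/2$. Give every group in a block the feature law of that block's member of $Q$. Let $Q'$ contain one independently and uniformly chosen group from each block, and run the policy under $\Pi_{Q'}$. By exchangeability, for every value of $Q'$,
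$$
\mathrm{val}(Q')\ge(1-\delta)\mathrm{val}(Q). \tag{17}
$$

We next count the live groups that the policy opens. Fix a block, and let $O$ be the number of its groups that are opened. Let $O_z$ count those opened up to and including the opening of $z$, with $O_z=O$ if $z$ is never opened. Summing over the block gives $\sum_zO_z\ge mO/2$. Both $O_z$ and $\{z\in J\}$ are determined by $\mathcal F_{\{z\}}$.

Write $\mathbb E^0$ for the experiment in which the whole block consists of decoys. Lemma 12(4) gives
$$
\mathbb P(\text{the block's live group is opened})\le\mathbb E^0O/m+\eta,\qquad\mathbb EO\ge\mathbb E^0O/2-m\eta.
$$
By (13) and Lemma 12(1), $\mathbb E|J|\le2\delta^2n$. Summing over blocks,
$$
\mathbb E|J\cap Q'|\le2\mathbb E|J|/m+3s\eta\le9\delta s. \tag{18}
$$

Now condition on $Q'$. For $I\subset Q'$, put
$$
F_I=\sup_h\Big\{\sum_{z\in Q'\setminus I}\bar f_z(e_h)+\sum_{z\notin Q'\setminus I}f_z(e_h)\Big\}.
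$$
By (a) and Lemma 12(5), the policy's expected gain is at most $\mathbb EF_{J\cap Q'}+CA\varepsilon$. By (a) and Lemma 12(3), $\mathbb EF_I\le\Phi(|I|)+C\delta W+CA\varepsilon$. There are $2^s$ choices of $I$, so the error in Lemma 10 is at most $CA\omega S\le CA\varepsilon$.

Averaging over $Q'$, the expected gain is therefore at most
$$
\mathbb E\Phi(|J\cap Q'|)+C\delta W+CA\varepsilon.
$$
By (18), Markov's inequality and $\Phi\le CW$, the first term is at most $\Phi(\lfloor s/2\rfloor)+C\delta W$. Together with (6) and (17), this proves (16).

**Step 5: summing over scales.** Let $v^*(r)=\sup_\mu v(r)$. Apply (15), then (16) at most $CL$ times. Lemma 12(2) gives
$$
v^*(r)\le v^*(r/2)+CL\delta W+CL^8\varepsilon.
$$
At the smallest scale, (a), (14) and the support bound give $v^*(r_1)\le C\omega S\sqrt{r_1}+CA\varepsilon\le CL^8\varepsilon$. Hence
$$
v^*(r_0)\le CW/L+CL^9\varepsilon.
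$$
Taking the supremum over $\mu$ in Lemma 9 gives $W\le C\sqrt L\,v^*(r_0)$, and so $W\le CL^{19/2}\varepsilon$. Finally, (13) yields $\rho_G^2\le CL^4B'W^2\le CL^{31}B\varepsilon^2$. Lemma 6 completes the proof. ∎
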